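# Belief-Aware Inventory Control with Mixture Forecasts Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture forecast turns single-item inventory control with a setup cost into a partially observable Markov decision process (POMDP). Beck and Pham proposed to make this process tractable by keeping a few representative beliefs. This paper determines the worst-case cost of solving it accurately, by that or any other method. We prove that estimating the optimal expected cost to within one cost unit is PSPACE-complete, even when each period's demand is 0 or 1, costs are stationary, and all integer data are polynomially bounded. Hence no fully polynomial approximation scheme exists unless P = PSPACE. For $K$ mixture components and data of magnitude $M$, a uniform belief grid takes time $M^{O(K)}$. We show that this exponent is optimal: under the exponential time hypothesis, no algorithm takes time $f(K)M^{o(K)}$. Both results follow from one construction, in which the stock level serves as the memory of a verifier in an interactive proof and the belief records its random challenges.

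## 1 Introduction

Deep forecasting models often describe future demand by a mixture whose components are independent across periods [1, 2]. Beck and Pham [1] feed such a forecast into an inventory problem with setup costs and solve the resulting POMDP on a set of medoid beliefs. Their error bound depends on the quality of the clustering. It leaves open whether any efficient reduction can make the error small.

Earlier work does not decide this question. Optimal policies have a simple $(s,S)$ form [3, 4]. With independent demand and small integer data, dynamic programming takes polynomial time. With large data, exact evaluation is #P-hard, yet convex costs admit a fully polynomial approximation scheme (FPTAS) [5]. Lot sizing on an explicit scenario tree is polynomial [6]. For general correlated demand, balancing policies come within a factor 3 of optimal [7, 8], and there are schemes with fixed accuracy for optimal stopping and online packing [9, 10]. On the negative side, PSPACE-hardness is known for general POMDPs [11], multi-model MDPs [12], and the approximation of several combinatorial games against nature [13, 14]. Those reductions are free to design states, transitions or rewards. Here the controlled state is one stock level, the cost has three coefficients, and orders do not affect what is learned. We know of no earlier result that excludes an FPTAS for this model.

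We make three contributions: **(1)** a proof that the problem is PSPACE-complete even to approximate; **(2)** a lower bound in the number of components that matches the uniform belief grid; and **(3)** a proof that near-optimal policies have no polynomial-size circuit representation, neural or otherwise, unless PSPACE = MA. The interactive proofs that we use are classical [15, 16, 17], and deriving inapproximability from them goes back to [13]. What is new is their simulation by a single inventory, with many challenges packed into each coordinate of the belief.

## 2 Problem Statement: Single-Item Inventory Control with Setup Costs

We use the model of [1] for one product. In period $t=0,\dots,H-1$ the controller orders an integer $q_t\ge0$ and then observes demand $d_t\in\{0,\dots,D_{\max}\}$. Starting from $I_0=0$,

$$I_{t+1}=I_t+q_t-d_t,\qquad I_{\min}\le I_t+q_t\le I_{\max}, \tag{1}$$

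where $I_{\min}\le0\le I_{\max}$. The period costs

$$c(I_t,q_t,d_t)=c_{\rm setup}\mathbf 1\{q_t>0\}+c_{\rm hold}[I_{t+1}]^++c_{\rm backlog}[-I_{t+1}]^+. \tag{2}$$

Let OPT be the minimum expected total cost. All of these parameters are integers, and $M\ge2$ bounds their absolute values, including $H$. Every path therefore costs at most $3M^3$. Polynomial time means polynomial in $M$ and in the length of the forecast.

## 3 The Complexity of Belief-Aware Inventory Control

### 3.1 Mixture Models for Demand

The forecast is an explicit table of rational weights and probabilities:

$$P(d_0,\dots,d_{H-1})=\sum_{k=1}^K w_k\prod_{t=0}^{H-1}p_{k,t}(d_t). \tag{3}$$

In [1] each $p_{k,t}$ is a discretized truncated normal law. Our hard instances have $D_{\max}=1$, where that family contains every nondegenerate Bernoulli law. The lower bounds also hold in that parametrization (Appendix B.3).

### 3.2 POMDP Formulation

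The belief $\mathbf b$ is the posterior over components. It predicts demand by $P_{\mathbf b}(d)=\sum_k b_kp_{k,t}(d)$ and is updated to $b^d_k=b_kp_{k,t}(d)/P_{\mathbf b}(d)$. With $V_H=0$,

$$V_t(I,\mathbf b)=\min_q\sum_dP_{\mathbf b}(d)\big[c(I,q,d)+V_{t+1}(I+q-d,\mathbf b^d)\big], \tag{4}$$

and ${\rm OPT}=V_0(0,\mathbf w)$.

### 3.3 Belief Space Reduction via Uniform Grids

A belief reduction replaces $\mathbf b^d$ in (4) by a nearby representative. The simplest choice is a uniform grid [18], which gives the following standard benchmark.

**Proposition 1 (Grid Bound).** *For $0<\varepsilon\le1$, OPT can be computed to within $\varepsilon$ in time $(M/\varepsilon)^{O(K)}$ times a polynomial in the length of the forecast.*

### 3.4 Theoretical Guarantees

In the *gap problem* we are given an instance and a rational $v$ such that either ${\rm OPT}\le v$ or ${\rm OPT}\ge v+3$, and we must decide which holds. Any estimate of OPT to within 1 solves it.

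The lower bounds below hold with $D_{\max}=1$, equal mixture weights and $c_{\rm hold}=1$, in each of two regimes:

- **(a)** $c_{\rm backlog}=3$, $I_{\min}=0$, and $I_{\max}$ equal to 1.2 times the economic order quantity (EOQ), rounded down. These are the settings of the experiments in [1].
- **(b)** $I_{\min}=-H$ and $I_{\max}=H$, so that the bounds are irrelevant, with $c_{\rm backlog}$ part of the input. This is the classical model of [3].

**Theorem 1 (PSPACE-Completeness).** *The gap problem is PSPACE-complete.*

The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $2^{\delta n}$.

**Theorem 2 (Optimal Dependence on the Number of Components).** *Under ETH, no algorithm solves the gap problem in time $f(K)M^{o(K)}$ times a polynomial in the length of the forecast, for any computable $f$.*

**Corollary 1 (Algorithms and Policies).**

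1. *There is no FPTAS for OPT unless P = PSPACE.*
2. *No randomized algorithm computes orders online in polynomial time with expected cost at most ${\rm OPT}+1$, unless BPP = PSPACE.*
3. *If every instance has a policy of expected cost at most ${\rm OPT}+1$ that is computed by a Boolean circuit of polynomial size, then PSPACE equals the Merlin–Arthur class MA.*

Appendix A gives the construction, and Appendix B contains the proofs.

## 4 Discussion

### 4.1 Source of the Hardness

Start with a steady stream of unit demands whose optimal lot size is a large number $Q$. The controller can store a symbol $j$ by making its stock run out $4j$ units later than the regular cycle would.

Now let some units arrive slightly early, and add extra or missing units with probability of order $1/Q$. Such an event moves the next order in time, which changes the holding cost of $Q$ units. Its expected cost is therefore of order one, and we can prescribe how that cost depends on $j$.

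Holding costs tie each stored symbol to the next: an earlier order favors an earlier run-out. Rare demands near the order time pull in the opposite direction, and they can cancel this tie. A small remainder then enforces any transition rule we choose. Finally, slightly biased demands write random bits into the belief, and rare demands whose rates depend on the component read them back.

### 4.2 Scope

Theorem 2 applies to every way of choosing representative beliefs, as long as the time to choose them is counted. Part 3 of Corollary 1 does not count training time at all. It covers medoid tables and neural policies of polynomial size and precision.

These are worst-case results about inverse-polynomial relative accuracy. The hard instances have long horizons, intermittent demand and large setup costs. The results do not exclude efficient algorithms for a fixed relative accuracy, and they do not contradict the experiments in [1], where $H=10$.

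## 5 Conclusion and Future Work

Accurate planning for one item under a mixture forecast is as hard as any problem in PSPACE. Under ETH, no algorithm improves on the uniform grid by more than a constant factor in the exponent. We leave open the case of unrestricted backlog with a fixed ratio of backlog to holding cost, and the case of components that do not vary over time.

## A Supplementary Material and Technical Details

The reduction passes through two one-player games. Both have $L$ rounds. In round $\ell$ the player picks $j_\ell\in\{1,\dots,J\}$, and then a fair coin $\beta_\ell\in\{0,1\}$ is revealed. A *strategy* gives $j_\ell$ as a function of $\beta_1,\dots,\beta_{\ell-1}$. We write $\mathbb E_0$ for expectation under fair coins.

### A.1 Coin Programs

A *coin program* has $R$ registers, each a list of $w$ designated coins. The content of a register is the integer with these binary digits, where coins not yet tossed count as 0. We set $j_0=1$. Each round carries one instruction, with $g_\ell$ a table of values in $\{1,\dots,J\}$:

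- **Map:** $j_\ell=g_\ell(j_{\ell-1})$.
- **Guess:** $j_\ell\in\{g_\ell(j_{\ell-1}),\,g_\ell(j_{\ell-1})+1\}$.
- **Read** (for $\ell\ge2$): $j_\ell=j_{\ell-1}+x$, where $x$ is the current content of a specified register that contains neither $\beta_{\ell-1}$ nor $\beta_\ell$.

The player wins if it obeys all instructions and $j_L$ lies in a given accepting set. The size of the program is $L+J+R+2^w$. A program *verifies* a statement if some strategy always wins when the statement is true, and every strategy wins with probability at most $1/2$ when it is false.

Coin programs can run any public-coin verifier that follows a fixed schedule and has polynomially many memory states. It receives a bit by a guess with $g(j)=2j-1$. It tosses a coin into a register by an identity map. It inspects a register by the map $j\mapsto2^w(j-1)+1$ followed by a read. Maps perform all memory updates.

### A.2 Chain Games

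A *chain game* is specified by an integer $n$ and the following data:

- numbers $f_\ell(j),a_\ell(j),\lambda_{\ell k}\in[-1,1]$ that are multiples of $1/n$, with $a_1\equiv0$;
- integers $\omega_{k\ell}$ with $\sum_\ell|\omega_{k\ell}|\le n$ and $\lambda_{\ell k}\omega_{k\ell}=0$.

Here $k=1,\dots,R$. With $r_k=\sum_\ell\omega_{k\ell}(2\beta_\ell-1)$, the player's loss is

$$\Gamma=\sum_{\ell=1}^L\Big[f_\ell(j_\ell)+\Big(a_\ell(j_{\ell-1})+\sum_k\lambda_{\ell k}r_k\Big)j_\ell\Big]. \tag{5}$$

The value of the game is ${\rm val}=\min\mathbb E_0\Gamma$ over strategies, and its size is $\Lambda=L+J+R+n$.

### A.3 Construction of the Demand Model

We first work with an *epoch model* on a time interval $[0,T]$. At each of finitely many epochs, a demand of 0 or 1 is observed. The controller may then order, and must leave the inventory nonnegative. Holding costs 1 per unit per unit time, and each order costs $Q^2/2$. Lemma 6 converts this model to the one in Section 2.

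Fix a chain game. Let $1/\eta\ge4n$ be an integer, let $Q$ be a large even integer, and put $T=(L+1)Q$. There are $K=2R$ equally likely components $\kappa=(k,\sigma)$, where $k\le R$ and $\sigma=\pm1$.

**Scheduled demand.** Unit $u=0,\dots,T-1$ is demanded at time $u-e(u)$. We set $e(0)=0$. For $1\le\ell\le L$ and $1\le j\le J$, we set

$$e(\ell Q+4j-1)=e(\ell Q+4j)=0,$$

$$e(\ell Q+4j-2)=e^+(j):=\tfrac12-\tfrac{j}{4J},\qquad e(\ell Q+4j+1)=e^-_\ell(j).$$

All other units have $e(u)=1/2$. The numbers $e^-_\ell(j)\in[\frac14,\frac12]$ and an integer $B\le{\rm poly}(\Lambda)/\eta$ are chosen in Lemma 5, independently of $Q$.

**Random demand.** Cycle $\ell=1,\dots,L$ contains the following events. All events are independent given $\kappa=(k,\sigma)$.

| Event | Effect | Probability |
|---|---|---|
| Coin $\beta_\ell=1$ | extra unit at time $(\ell-\frac12)Q+\frac14$ | $\frac12(1+\sigma\eta\omega_{k\ell})$ |
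| Probe | extra unit at time $(\ell-\frac12)Q+\frac54$ | $\frac{8JR}{\eta}(1-\sigma\lambda_{\ell k})/Q$ |
| Cancellation | scheduled unit $(\ell-\frac12)Q$ is not demanded | $B/Q$ |
| Window demand $u$, for $\ell\ge2$ and $1\le u\le4J$ | extra unit at time $(\ell-1)Q+u+\frac14$ | $(A_\ell(u)-A_\ell(u+1))/Q$ |

Here

$$A_\ell(u)=8J\big(16J+1-4u-a_\ell(\lceil u/4\rceil)\big),\qquad A_\ell(4J+1)=0. \tag{6}$$

This sequence is nonincreasing because $|a_\ell|\le1$. We put $A_1\equiv0$.

Events of the last three kinds are *rare*. We write the probability of a rare event $v$ as $\rho^\kappa_v/Q$. There are $m\le L(4J+3)$ random epochs, and all epochs are at least $1/4$ apart.

The likelihood of the coins under $\kappa$, relative to fair coins, is $\mathcal L_\kappa=\prod_\ell\big(1+\sigma\eta\omega_{k\ell}(2\beta_\ell-1)\big)$. Since $\eta n\le1/4$,

$$\tfrac12\le\mathcal L_\kappa\le2,\qquad|\mathcal L_\kappa-1-\sigma\eta r_k|\le(\eta n)^2. \tag{7}$$

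The notation $O^*(x)$ means a quantity of absolute value at most $x(\Lambda/\eta)^c$ for an absolute constant $c$. We take $Q$ to be at least a sufficiently large fixed power of $\Lambda/\eta$.

## B Theoretical Analysis and Proofs

We first show that chain games are hard, and then that the demand model of Appendix A.3 reproduces their value.

### B.1 Hardness of Chain Games

**Verifiers with Small Memory.** The next lemma runs known protocols with parameters chosen to keep the memory small.

**Lemma 1 (Hard Programs).**

1. *Given a quantified Boolean formula, one can construct in polynomial time a coin program of polynomial size that verifies it.*
2. *Given $k\ge3$ and a graph on $\nu\ge2^{k^4}$ vertices, one can construct in time $\nu^{O(1)}$ a coin program of size $\nu^{O(1)}$, with $k$ registers, that verifies the existence of a $k$-clique. The exponents do not depend on $k$.*

*Proof.* **Part 1.** We may assume that the matrix is a 3-CNF [19]. Replace the occurrences of each variable $x$ by fresh innermost existential variables $x^1,x^2,\dots$, and add clauses expressing $x=x^1$, $x^1=x^2$, and so on. Each variable now occurs at most five times. The product $P$ of the usual clause polynomials therefore has degree at most 5 in each variable.

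Following [17], define operators acting on the variable $x_i$ by

$$\forall_iG=G|_0G|_1,\qquad\exists_iG=1-(1-G|_0)(1-G|_1),\qquad\mathsf L_iG=(1-x_i)G|_0+x_iG|_1.$$

Write the quantifiers in front of $P$, and insert $\mathsf L_1\cdots\mathsf L_i$ after the $i$th one. The expression evaluates to the truth value of the formula. Quantifiers act only on multilinear polynomials, so every intermediate polynomial has individual degree at most 5. Let $z$ be the number of operators, and work over the field of size $2^w\in[10z,20z)$.

The verifier starts with the claim that the expression equals 1, and removes one operator at a time. For an operator on $x_i$, the player sends a univariate polynomial $g$ of degree at most 5. It is supposed to be the operand, with the other variables set to their latest challenges. The verifier checks its claim against $g(0)$, $g(1)$ and, for $\mathsf L_i$, the latest challenge for $x_i$. It then tosses a new challenge $\xi$ for $x_i$ into a fresh register and adopts the claim $g(\xi)$. At the end it evaluates $P$ clause by clause, reading the registers, and compares the result with its claim.

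An honest player always wins. If a claim is false and $g$ passes the check, then $g$ differs from the true polynomial. The next claim is then false except with probability $5/2^w$, so the total error is at most $1/2$. The memory holds $O(1)$ field elements.

**Part 2.** We count cliques by the sum-check protocol [15]; see [20] for related protocols. Put

$$\mu=\lceil\log_2\nu\rceil,\qquad s=\lceil\sqrt\mu\rceil,\qquad d=\lceil\mu/\log_2s\rceil,\qquad w_0=\lfloor3\log_2\mu\rfloor.$$

Thus $k\le\mu^{1/4}$. After adding isolated vertices, identify the vertex set with $\{0,\dots,s-1\}^d$.

The number $Z$ of ordered $k$-cliques is at most $2^{k\mu}$. By Chebyshev's estimates, $(\mu^3,2\mu^3]$ contains more than $k\mu$ primes. Hence $Z>0$ if and only if $Z$ is nonzero modulo one of them. The player begins by sending such a prime $p$ and a nonzero residue.

Let $\widehat E$ be the polynomial over $\mathbb F_p$ of individual degree less than $s$ that extends the adjacency indicator. Modulo $p$, the count $Z$ is the sum of

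$$P(x_1,\dots,x_k)=\prod_{a<b}\widehat E(x_a,x_b)$$

over all vertex tuples. This polynomial has $kd$ scalar variables and individual degree at most $ks$.

For each variable in turn, the player sends a polynomial $g$ of degree at most $ks$. The verifier checks that $g(0)+\dots+g(s-1)$ equals its claim. It then tosses a challenge $\xi\in\{0,\dots,2^{w_0}-1\}$ and adopts the claim $g(\xi)$. All $d$ challenges for $x_a$ go into register $a$. Finally, the verifier evaluates $P$ by reading the registers two at a time.

As in Part 1, the error is at most $kd\cdot ks/2^{w_0}\le4/\mu<1/2$. A register has $dw_0=O(\mu)$ bits, and a message has $O(\mu^{3/4}\log\mu)$ bits. The memory therefore takes $\nu^{O(1)}$ values, and all tables can be computed in time $\nu^{O(1)}$. □

**Instructions as Quadratic Penalties.**

**Lemma 2 (Programs to Games).** *Given a coin program, one can compute in polynomial time a chain game with the same $R$ and a rational $c_0$ with the following properties. If some strategy always wins, then ${\rm val}=c_0$. If every strategy wins with probability at most $1/2$, then ${\rm val}\ge c_0+1/(2n)$.*

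*Proof.* With $g=g_\ell(j_{\ell-1})$, charge the three kinds of instruction

$$(j_\ell-g)^2,\qquad(j_\ell-g)(j_\ell-g-1),\qquad(j_\ell-j_{\ell-1}-x)^2,$$

and charge 1 if $j_L$ is not accepting. The total charge is a nonnegative integer that vanishes exactly when the player wins.

Expanding the first two charges gives terms of the form (5). For the third, let $\omega_{k\ell}$ be the binary place value of coin $\ell$ in register $k$, or zero if the coin is not in that register. Then $2x-r_k$ is a constant plus a mean-zero function of coins tossed after round $\ell$. Those coins are independent of $j_{\ell-1}$ and $j_\ell$. In expectation, the term $-2x(j_\ell-j_{\ell-1})$ can thus be replaced by $-(r_k+{\rm const})(j_\ell-j_{\ell-1})$. The restriction on reads gives $\lambda_{\ell k}\omega_{k\ell}=0$ for all $\ell,k$. The term $x^2$ has a known mean that does not depend on the strategy.

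All coefficients are integers of size $O((J+2^w)^2)$. Divide them by a common bound $n$ of this order, and absorb the omitted constants into $c_0$. □

### B.2 Simulation of Chain Games by One Inventory

**Cost Accounting.** In the epoch model it suffices to consider deterministic policies that order only when the inventory has just become $-1$, and that order at most $T+m$ units in total. Indeed, total demand is at most $T+m$, so cumulative supply can be truncated there. Orders can then be postponed until they are needed and merged, as in [21]. Neither change raises the cost on any path.

Define the *position* $y$ as the inventory plus the number of scheduled epochs so far. It starts at 0, jumps by $q$ at an order, by $-1$ at an extra unit and by $+1$ at a cancellation, and is otherwise constant. Below, $y$ denotes the position just before a jump and $t$ the time of the jump.

The *slack* of an order is $y-t$. An order triggered by scheduled unit $u$ has $y=u$, so its slack is $e(u)$. An order triggered by an extra unit at time $u+\frac14$ also has $y=u$, so its slack is $-\frac14$.

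**Lemma 3 (Cost Identity).** *Let $\Phi(y)=(T+Q)y-y^2/2$. Every policy has expected cost $C_1+\mathbb EY$, where $C_1$ is a rational computable in time polynomial in $Q$, and*

$$Y=\sum_{\rm orders}\Big[\tfrac12(q-Q)^2+q(y-t)\Big]+\sum_{\rm other\ jumps}\Delta\,(y-\ell Q)+\Phi(y_{\rm end})-\Phi(T). \tag{8}$$

*Here $\Delta=\pm1$ is the size of the jump and $\ell$ is its cycle.*

*Proof.* Up to a deterministic constant, the holding cost is $\sum\Delta(T-t)$, summed over all jumps including orders. Each jump satisfies

$$\Delta(T-t)=\Phi(y+\Delta)-\Phi(y)+\Delta(y-t-Q)+\tfrac12\Delta^2.$$

The values of $\Phi$ telescope. For an order, adding the setup cost $Q^2/2$ to the last two terms gives the bracket in (8). For any other jump, the last two terms exceed $\Delta(y-\ell Q)$ by $\Delta(\ell Q-t-Q)+\frac12$. This excess does not depend on the policy, and the probability of the jump is known. □

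Since $T\le y_{\rm end}\le T+2m\le T+Q$, we have $\Phi(y_{\rm end})\ge\Phi(T)$.

**First-Order Effect of Rare Events.** For a play $(j,\beta)$, put $i_0=0$, $i_\ell=4j_\ell-\beta_\ell$, and

$$Y_0=\tfrac12\sum_{\ell=1}^L(4j_\ell-i_{\ell-1})^2+\tfrac12i_L^2-4\sum_{\ell=1}^L\beta_\ell j_\ell.$$

Give a rare event $v$ of cycle $\ell$ the price

$$\pi_v=\begin{cases}\beta_\ell\,e^+(j_\ell)&\text{probe, or window demand }u\ge i_{\ell-1},\\(1-\beta_\ell)\,e^-_\ell(j_\ell)&\text{cancellation},\\3/4&\text{window demand }u=i_{\ell-1}-1,\\1+\beta_{\ell-1}\,e^+(j_{\ell-1})&\text{window demand }u\le i_{\ell-1}-2.\end{cases}$$

Finally, let

$$\Psi=\frac1K\sum_\kappa\mathcal L_\kappa\Big(Y_0+\sum_v\rho^\kappa_v\pi_v\Big).$$

Note that $\Psi=O^*(1)$.

**Lemma 4 (First-Order Expansion).**

$$\min_{\rm policies}\mathbb EY=\min_{\rm strategies}\mathbb E_0\Psi+O^*(Q^{-1/4}).$$

*The upper bound is attained by a policy that places $L+1$ orders and never holds more than $Q+O^*(1)$ units.*

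*Proof.* **Tame paths.** Every slack is at least $-\frac14$, and all positions and the total supply are $O^*(Q)$. By (8),

$$Y\ge\tfrac12\sum_{\rm orders}(q-Q)^2-O^*(Q). \tag{9}$$

Call a path *tame* if every order has $|q-Q|\le Q^{3/4}$. On any other path, $Y\ge Q^{3/2}/4$.

The total supply is within $m$ of $T$, so a tame path has exactly $L+1$ orders. Between orders $\ell$ and $\ell+1$, the position is $\ell Q+O^*(Q^{3/4})$. So is the time of order $\ell+1$, because slacks are bounded. Hence the coin, probe and cancellation epochs of cycle $\ell$ lie strictly between these two orders, and each contributes $O^*(Q^{3/4})$ to (8).

Call a window demand of cycle $\ell$ *early* if it precedes or triggers order $\ell$. It contributes $Q+O^*(Q^{3/4})$ if it is early, and $O^*(Q^{3/4})$ otherwise. On tame paths, therefore,

$$Y\ge Q\cdot(\text{total slack}+\text{number of early window demands})-O^*(Q^{3/4}), \tag{10}$$

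and only an order triggered by a window demand can have negative slack.

**Prices.** Call a path *quiet* if no rare event occurs. Order $\ell\le L$ is *on target* if it raises the position to $\ell Q+4j_\ell$ for some $j_\ell\in\{1,\dots,J\}$.

On a quiet path whose first $\ell$ orders are on target, the coin moves the position to $\ell Q+i_\ell$. Order $\ell+1$ is then placed at time $\ell Q+i_\ell$, with slack 0.

Suppose that all $L$ orders are on target on the quiet path, and add one rare event $v$ of cycle $\ell$. The two paths agree before $v$, and the timing of the next order is forced:

- After a probe, or a window demand with $u\ge i_{\ell-1}$, the next order is triggered by unit $\ell Q+i_\ell-1$. Its slack is $\beta_\ell e^+(j_\ell)$.
- After a cancellation, it is triggered by unit $\ell Q+i_\ell+1$. Its slack is $(1-\beta_\ell)e^-_\ell(j_\ell)$.
- A window demand with $u=i_{\ell-1}-1$ is early and finds no stock. It triggers an order with slack $-\frac14$.
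- A window demand with smaller $u$ is early. The next order is triggered by unit $(\ell-1)Q+i_{\ell-1}-1$, with slack $\beta_{\ell-1}e^+(j_{\ell-1})$.

In each case, $\pi_v$ is the slack of that order, plus 1 if $v$ is early.

**Upper bound.** Given a strategy, let order $\ell\le L$ raise the position to $\ell Q+4j_\ell$, and let order $L+1$ raise it to $T$. On every path, order $\ell$ occurs at time $(\ell-1)Q+O^*(1)$ and has size $Q+O^*(1)$. Thus the coins that determine $j_\ell$ have been observed, and no random epoch follows the last order.

By (8), $Y=Y_0$ on quiet paths. If $v$ is the only rare event, then $Y=Q\pi_v+O^*(1)$. On all paths, $Y=O^*(Q)$.

Given $\kappa$ and $\beta$, a path is quiet with probability $1-O^*(1/Q)$. Event $v$ occurs alone with probability $\rho_v^\kappa/Q+O^*(Q^{-2})$. Two or more rare events occur with probability $O^*(Q^{-2})$. Hence $\mathbb EY=\mathbb E_0\Psi+O^*(1/Q)$.

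**Lower bound.** Fix a policy. While its orders on the quiet path are on target, order $\ell$ depends only on $\beta_1,\dots,\beta_{\ell-1}$. Define a strategy that copies these targets and plays $j=1$ from the first off-target order onward. Call $\beta$ *regular* if orders $1,\dots,L$ are on target on its quiet path.

Let $\beta$ be regular. If its quiet path is tame, the last order raises the position to $T+x$ for some $x\ge0$. Together with the terminal term, that order contributes

$$\tfrac12(x-i_L)^2+Qx-\tfrac12x^2\ge\tfrac12i_L^2,$$

so $Y\ge Y_0$. On a tame path whose only rare event is $v$, (10) gives $Y\ge Q\pi_v-O^*(Q^{3/4})$. Both bounds also hold on paths that are not tame, where $Y\ge Q^{3/2}/4$. With several rare events, (9) gives $Y\ge-O^*(Q)$. Using the probabilities above, $\beta$ contributes at least $2^{-L}\big(\Psi-O^*(Q^{-1/4})\big)$ to $\mathbb EY$.

Let $p$ be the fraction of irregular $\beta$. Consider a prefix $\beta_1,\dots,\beta_{\ell-1}$ at which order $\ell$ is the first to be off target, and let it raise the position to $z$. The numbers $z$ and $z-1$ do not both belong to

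$$\{\ell Q+4j-1,\ \ell Q+4j:1\le j\le J\}.$$

Choose $\beta_\ell$ so that $z-\beta_\ell$ is outside this set. On every tame quiet continuation, order $\ell+1$ then has slack at least $\frac14$, and (10) gives $Y\ge Q/8$. Continuations that are not tame satisfy the same bound.

So at least half of the irregular quiet paths have $Y\ge Q/8$, and the rest have $Y\ge-O^*(Q^{3/4})$. By (7), each quiet path has probability between $2^{-L}/4$ and $2\cdot2^{-L}$. Irregular paths with rare events have total probability $O^*(p/Q)$ and satisfy (9). Irregular $\beta$ therefore contribute at least

$$p\big(Q/64-O^*(Q^{3/4})\big).$$

This is at least their contribution $O^*(p)$ to $\mathbb E_0\Psi$. Summing over $\beta$ proves the lower bound. □

**Choice of the Free Parameters.**

**Lemma 5 (Calibration).** *One can compute an integer $B\le{\rm poly}(\Lambda)/\eta$ and numbers $e^-_\ell(j)\in[\frac14,\frac12]$, with a common denominator $O^*(1)$, such that every strategy satisfies*

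$$\big|\mathbb E_0\Psi-\mathbb E_0\Gamma-3BL/16\big|\le{\rm poly}(\Lambda)\,\eta.$$

*Proof.* Only the probe rates depend on $\kappa$. Averaging (7) over $\sigma$ gives $\frac1K\sum_\kappa\mathcal L_\kappa=1+O(\eta^2n^2)$. For the probe of cycle $\ell$, it gives

$$\frac1K\sum_\kappa\mathcal L_\kappa\rho^\kappa=\frac{8JR}\eta-8J\sum_k\lambda_{\ell k}r_k+O(JRn^2\eta).$$

All terms that do not depend on $\kappa$ are bounded by ${\rm poly}(\Lambda)/\eta$. Up to an error ${\rm poly}(\Lambda)\eta$, we may therefore replace $\Psi$ by

$$Y_0+\sum_\ell\Big[\Big(A_\ell(i_{\ell-1})+\frac{8JR}\eta-8J\sum_k\lambda_{\ell k}r_k\Big)\beta_\ell e^+(j_\ell)+W_\ell+B(1-\beta_\ell)e^-_\ell(j_\ell)\Big].$$

Here $W_\ell$ is the sum of $\rho_v\pi_v$ over the window demands $u<i_{\ell-1}$ of cycle $\ell$, and $W_1=0$. It is a function of $(j_{\ell-1},\beta_{\ell-1})$ that involves neither $B$ nor $e^-$.

Under fair coins, $\beta_\ell$ is independent of the tuple formed by $j_\ell$, $i_{\ell-1}$ and those $r_k$ with $\lambda_{\ell k}\ne0$. In expectation we may thus replace $\beta_\ell e^+(j_\ell)$ by $\frac14-\frac{j_\ell}{8J}$.

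Since $\mathbb E_0r_k=0$, the register terms become $\sum_k\lambda_{\ell k}r_kj_\ell$. For $\ell\ge2$, (6) gives

$$-A_\ell(i_{\ell-1})\frac{j_\ell}{8J}=4i_{\ell-1}j_\ell+a_\ell(j_{\ell-1})j_\ell-(16J+1)j_\ell.$$

The first term on the right cancels the cross term $-4i_{\ell-1}j_\ell$ of $Y_0$. The second is the coupling required in (5). For $\ell=1$ there is nothing to cancel or supply, since $i_0=0$ and $a_1\equiv0$.

Apart from the cancellation terms, every remaining term depends on a single pair $(j_\ell,\beta_\ell)$. Collect these terms and average over $\beta_\ell$ to obtain functions $U_\ell(j_\ell)$. They are explicit, bounded by ${\rm poly}(\Lambda)/\eta$, multiples of $1/(32Jn)$, and independent of $B$ and $e^-$. Now set

$$B=1+\Big\lceil16\max_{\ell,j}|f_\ell(j)-U_\ell(j)|\Big\rceil,\qquad e^-_\ell(j)=\frac38+\frac{2\big(f_\ell(j)-U_\ell(j)\big)}B.$$

Then $e^-_\ell(j)\in[\frac14,\frac12]$ and $U_\ell(j)+\frac B2e^-_\ell(j)=f_\ell(j)+\frac{3B}{16}$, as required. □

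**Return to Periodic Review.** Let $\theta\ge8$ be a multiple of the common denominator of all epoch times. Use $H=\theta T$ periods, $c_{\rm hold}=1$ and $c_{\rm setup}=\theta Q^2/2$. The demand of an epoch at time $t$ falls in period $\theta t$, and all other periods have zero demand. This is a forecast of the form (3). In regime (b), put $c_{\rm backlog}=4Q^2$.

The mean demand per period is $\bar d=(1+O(m/T))/\theta$. Hence the EOQ is $\sqrt{2c_{\rm setup}\bar d}=Q+O^*(1)$, and the policy of Lemma 4 respects $I_{\max}$ in both regimes.

**Lemma 6 (Discretization).** *Let ${\rm OPT}^\circ$ be the optimum of the epoch model, and let $C^\circ$ be the expected cost of the policy of Lemma 4. In both regimes,*

$$(\theta-4)\,{\rm OPT}^\circ\le{\rm OPT}\le\theta C^\circ+(L+1)c_{\rm backlog}.$$

*Proof.* For the upper bound, place each order in the period after its epoch. Setup and holding costs are at most $\theta$ times those of the epoch model. Each order adds one unit of backlog for one period.

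For the lower bound, take a deterministic periodic policy and truncate its total supply at $T+m$. Consider the periods strictly between an epoch and the next one, or the end of the horizon. They have no demand, so their inventory levels are determined by the history through the epoch. Let $z$ be the first nonnegative level among them, or $z=0$ if there is none. Define an epoch policy that leaves inventory $z$ at this epoch. Its cumulative supply is nondecreasing, so it is feasible.

If a nonnegative level exists, any order of the epoch policy can be charged to a distinct order of the periodic policy. If none exists, we are in regime (b). At least $\theta/4-1\ge\theta/8$ periods then end in backlog, and they cost at least $c_{\rm setup}$. This pays for the order, and there is no holding cost to pay.

When $z>0$, each intervening period costs at least $z$. Either it holds at least $z$ units, or it ends in backlog in regime (b), where $z\le T+m\le c_{\rm backlog}$. An interval of length $\tau\ge1/4$ has $\theta\tau-1\ge(\theta-4)\tau$ such periods. Summing over intervals proves the claim. □

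### B.3 Proofs of the Main Results

**The Reduction.** Take a coin program and apply Lemma 2. Put $\gamma=1/(8n)$ and choose the parameters in this order:

1. Choose $\eta$ so that the error in Lemma 5 is at most $\gamma/3$.
2. Choose $Q$ so that the error in Lemma 4 is at most $\gamma/3$.
3. Choose $\theta\ge16n$ so that $(4\,{\rm OPT}^\circ+(L+1)c_{\rm backlog})/\theta\le\gamma/3$. The bound ${\rm OPT}^\circ=O^*(Q^2)$ suffices for this choice.

Each of $1/\eta$, $Q$ and $\theta$ is bounded by a fixed power of $\Lambda$. Lemmas 3–6 give

$$\Big|\frac{\rm OPT}\theta-C_1-\frac{3BL}{16}-{\rm val}\Big|\le\gamma.$$

Set $v=\theta(C_1+3BL/16+c_0+\gamma)+\frac12$. If some strategy always wins, then ${\rm OPT}\le v-\frac12$. If every strategy wins with probability at most $1/2$, then

$${\rm OPT}\ge v-\tfrac12+\frac{\theta}{4n}\ge v+\tfrac72.$$

We have thus reduced the program, in time polynomial in its size, to the gap problem with $K=2R$.

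For truncated normal components, fix the scale at 1. The probability of demand 1 increases continuously from 0 to 1 with the location parameter, and it approaches both limits exponentially fast. Bisection finds rational locations that match all probabilities to within $1/(6M^4)$. This changes the demand law by at most $1/(6M^3)$ in total variation, and every policy's expected cost by at most $1/2$. The gap is preserved.

*Proof of Theorem 1.* Deciding quantified Boolean formulas is PSPACE-complete [19], so hardness follows from Lemma 1(1) and the reduction. For membership, evaluate (4) depth first, using unnormalized beliefs $w_k\prod_{\tau<t}p_{k,\tau}(d_\tau)$. The recursion has depth $H$, and all numbers have a common denominator of polynomial length. □

*Proof of Theorem 2.* Pad a $\nu$-vertex instance of $k$-Clique with $2^{k^4}$ isolated vertices. Lemma 1(2) and the reduction produce a gap instance with $K=2k$. Both $M$ and the length of its forecast are $(\nu+2^{k^4})^{O(1)}$. An algorithm of the stated running time would solve $k$-Clique in time $g(k)\nu^{o(k)}$ for a computable $g$. Under ETH no such algorithm exists [22]. □

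*Proof of Corollary 1.* Since ${\rm OPT}\le3M^3$, relative error $1/(3M^3)$ gives additive error at most 1. This proves part 1.

The expected cost of a given policy can be estimated to within $1/2$, with high probability, from $O(M^6)$ simulated paths. If ${\rm OPT}\le v$, a policy as in part 2 costs at most $v+1$. Otherwise every policy costs at least $v+3$. This proves part 2.

For part 3, Merlin sends the circuit. Arthur clips its outputs to feasible orders and runs the same test. The gap problem is then in MA, and MA is contained in PSPACE. □

*Proof of Proposition 1.* The function $V_t(I,\cdot)$ is a minimum of linear functions, one for each policy, with coefficients in $[0,3M^3]$. It is therefore $3M^3$-Lipschitz in $\ell_1$.

Use the beliefs whose coordinates are multiples of $1/G$, where $G=K\lceil3M^4/\varepsilon\rceil$. Every belief can be rounded to this grid with $\ell_1$ error at most $K/G$. By backward induction in (4), rounding after each update changes the value by at most $H\cdot3M^3K/G\le\varepsilon$. The grid has at most

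$$\binom{G+K}{K}\le\big(e(1+G/K)\big)^K=(M/\varepsilon)^{O(K)}$$

points. □
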